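# MINIMAX ESTIMATION OF NOISE DENSITY DERIVATIVES AND THEIR RATIOS IN AUTOREGRESSION OF GROWING ORDER

Claude

*Autonomous unpublished manuscript*

**Abstract:** The minimax rate in the metrics $L_m$, $m\ge2$, is found for pointwise estimation of noise density derivatives and their ratios from $N$ observations of a scalar autoregression of order $p\le N^{1-\gamma}$, $\gamma>0$. The density has Hölder smoothness $r>5/2$, zero mean and an exponential moment. The autoregressive polynomial is bounded above and away from zero on the unit disc. For ratios, the denominator is bounded away from zero and finitely many points are excluded. With zero or independent standard normal initial values, the rate of independent samples is attainable if and only if $p=O(N^{(2r-1)/(2r+1)})$. With normal initial values the rate then deteriorates steadily as $p$ grows. With zero initial values the deterioration stops, at the rate $N^{-(r-\alpha)/(2r+3)}$ for the derivative of order $\alpha$.

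**Keywords:** Non-parametric identification, ratio estimation, minimax lower bounds, high-order autoregression.

## 1. INTRODUCTION

The probability density function (p.d.f.) of the noise in a dynamic system has to be estimated without observing the noise. A basic question is how much accuracy this costs.

For a stable autoregression of fixed order it costs nothing in the rate. For the distribution function see Boldin (1982) and Wang et al. (2014). Koshkin and Vasil'iev (2002) obtain the rates of independent samples for derivatives of the p.d.f. and for their ratios, such as the score $f'/f$. They require the errors in the residuals to decay fast enough, and verify this for a fixed order.

Less is known when the number $p$ of coefficients grows. Schick and Wefelmeyer (2007) use autoregressions of increasing order under conditions that keep the errors in the residuals small. In linear regression, Mammen (1996) shows that the bias of the residual empirical process can dominate when $p^2/N\to\infty$. For $p$ proportional to $N$, El Karoui and Purdom (2018) propose normal deconvolution of the prediction errors. To my knowledge, no lower bound depending on the order has been published for the noise p.d.f. of an autoregression.

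In this paper matching upper and lower bounds are proved for all $p\le N^{1-\gamma}$, under the smoothness, moment and stability conditions of Section 2. Put

$$p_1=N^{(2r-1)/(2r+1)},\qquad p_2=N^{(2r+1)/(2r+3)}\ln N .$$

The minimax risk for $f^{(\alpha)}(t)$ is of order $h_*^{r-\alpha}$, where $h_*$ has the following order.

| Order | Zero initial values | Normal initial values |
|---|---|---|
| $p\le p_1$ | $N^{-1/(2r+1)}$ | $N^{-1/(2r+1)}$ |
| $p_1\le p\le p_2$ | $\sqrt{p/(N\ln(1+p/p_1))}$ | $\sqrt{p/(N\ln(1+p/p_1))}$ |
| $p\ge p_2$ | $N^{-1/(2r+3)}$ | $\sqrt{p/(N\ln N)}$ |

Thus the rate obtained by Koshkin and Vasil'iev survives up to the order $p_1$ and no further. For a system started from rest, a very long unknown filter costs exactly as much as one extra differentiation in the variance.

Heuristically, each unknown coefficient adds variance $1/N$ to a residual. After a start from rest, the $n$-th residual involves only $\min(n-1,p)$ coefficients. The first $Nh^2$ residuals therefore resolve the scale $h$, whatever the order.

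The proofs must deal with regressors that are generated by the noise itself. Two devices are used:

— For the upper bound, the coefficients are estimated with complex weights whose power sums vanish. The bias of the kernel estimator then cancels, and the law of the residual error need not be estimated. Imaginary perturbations for bias removal go back to Stefanski (1989), and such weights occur in splitting methods (Suzuki, 1990). High-order bias reduction is combined with concentration, as in Koltchinskii and Zhilova (2021).

— For the lower bound, a high-frequency perturbation of the p.d.f., as in deconvolution (Fan, 1991), is hidden by random coefficients. The whole trajectory is simulated from one normal observation of the coefficients, which gives the second moment of the likelihood ratio a martingale structure. A scalar form of this simulation appears in Smith and Thakurta (2022).

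## 2. PROBLEM SETTING

Consider the process

$$x_n=\lambda'\mathbf x_n+\varepsilon_n,\qquad \mathbf x_n=(x_{n-1},\dots,x_{n-p})',\qquad 1\le n\le N,\tag{1}$$

where the $\varepsilon_n$ are independent with p.d.f. $f$ and variance $\sigma^2$. The initial values $x_{1-p},\dots,x_0$ are observed. Two starts are considered:

- **(R)** the initial values are zero;
- **(G)** they are independent standard normal variables, independent of the noise.

Fix $r>5/2$, $0<\gamma<1$ and $L>1$. Throughout, $1\le p\le N^{1-\gamma}$.

**Definition 1.** The vector $\lambda$ belongs to $\mathcal A_p$ if $a(z)=1-\sum_{j=1}^p\lambda_jz^j$ satisfies $L^{-1}\le|a(z)|\le L$ for $|z|\le1$.

**Definition 2.** Let $k=\lceil r\rceil-1$. The p.d.f. $f$ belongs to $\mathcal N$ if $f,\dots,f^{(k)}$ are bounded by $L$, $f^{(k)}$ is Hölder with exponent $r-k$ and constant $L$, $E\varepsilon_1=0$ and $Ee^{|\varepsilon_1|/L}\le L$.

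The quantities to be estimated are $f^{(\alpha)}(t)$ and $T(t)=f^{(\alpha)}(t)/f^{(\beta)}(t)$, for integers $0\le\alpha,\beta<r$. Put

$$\ell=\ln(1+p/p_1),\qquad h_G=\Big(\frac p{N\ell}\Big)^{1/2},\qquad h_R=\min\big(h_G,\,N^{-1/(2r+3)}\big),$$

and let $h_*$ be $h_R$ or $h_G$ according to the start. With $y=p/p_1$ we have $Nh_G^{2r+1}=(y/\ell)^{r+1/2}$ and $\sqrt{1+y}\le y/\ell\le1+y$. Hence

$$e^{\ell}\le Nh_G^{2r+1}\le e^{(r+1)\ell},\qquad p_1\le Nh_G^2\le p_1+p.\tag{2}$$

In particular $N^{-1/(2r+1)}\le h_*\le N^{-c}$ for some $c>0$ and large $N$.

**The coefficient estimator.** Put $D=\lceil21/\gamma\rceil$. By Newton's identities there are complex numbers $w_1,\dots,w_{2D}$ such that

$$\sum_lw_l=1,\qquad\sum_lw_l^k=0\quad(2\le k\le2D).\tag{3}$$

Put $B=\lfloor N/(8D)\rfloor$ and $q=\lceil p\ln^2N\rceil$. Take $2D$ disjoint intervals of $2B$ integers in $(N/2,N]$, and let $I_l$ be the second half of the $l$-th one. Define

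$$\hat S(\omega)=\sum_l\frac{w_l}B\sum_{|k|\le q}e^{ik\omega}\sum_{n\in I_l}x_nx_{n-|k|}.$$

For functions of $z=e^{i\omega}$, let $\Pi$ be the projection onto the frequencies $1,\dots,p$. Using spectral factorization (cf. Bhansali, 1974), put

$$\hat a=1+\Pi\exp(-\Pi\ln\hat S)$$

if $\operatorname{Re}\hat S>0$ everywhere, and $\hat a=1$ otherwise. The residuals $z_n=\sum_{j=0}^p\hat a_jx_{n-j}$ are complex.

**The density estimator.** Let $K$ be a real kernel whose Fourier transform is infinitely differentiable, vanishes outside $[-1,1]$ and equals one near zero. Then $K$ is entire, and for every $k$

$$|K^{(k)}(u+iv)|\le C_ke^{|v|}(1+|u|)^{-2}.\tag{4}$$

Choose the bandwidth $h$ and the index set $\mathcal I$ as follows:

- (A) if $h_*=h_G$, then $h=C_1h_G$ with a large constant $C_1$, and $\mathcal I=(N/4,N/2]$;
- (B) otherwise $h=N^{-1/(2r+3)}$ and $\mathcal I=[1,Nh^2]$.

Let $n_0$ be the number of integers in $\mathcal I$. The estimator $\hat f^{(\alpha)}(t)$ is the real part, truncated to $[-L,L]$, of

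$$\frac1{n_0h^{1+\alpha}}\sum_{n\in\mathcal I}K^{(\alpha)}\Big(\frac{t-z_n}h\Big).\tag{5}$$

**Conventions.** Constants $C,c>0$ do not depend on $N,p,\lambda,f$, and $N$ is sufficiently large. Put $\|\xi\|_m=(E|\xi|^m)^{1/m}$. The norms of functions on the circle are $|\cdot|_2$ and $|\cdot|_\infty$. For matrices, $\|\cdot\|$ is the operator norm.

Write $\xi\prec v$ if $\|\xi\|_k\le C_{k,\kappa}N^\kappa v$ for all $k\ge2$ and $\kappa>0$. This relation is preserved by products and by maxima of polynomially many variables. It passes from the values of a trigonometric polynomial of degree $O(N)$ to its supremum, which is at most twice its maximum on a grid of $O(N)$ points.

A quantity is *negligible* if it is $\prec N^{-k}$ for every $k$. An event holds *with high probability* if its complement has probability $O(N^{-k})$ for every $k$.

## 3. PROPERTIES OF $\hat f^{(\alpha)}(t)$

**Theorem 1.** *Let $r>5/2$, $0\le\alpha<r$, $m\ge2$ and $p\le N^{1-\gamma}$. If $C_1$ is large enough, then for both starts and every $t$,*

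$$\sup_{\lambda\in\mathcal A_p,\ f\in\mathcal N}\|\hat f^{(\alpha)}(t)-f^{(\alpha)}(t)\|_m\le Ch_*^{r-\alpha}.$$

Two lemmas are needed. The first is a standard fact.

**Lemma 1.** *Let $Q$ be a polynomial of degree at most $d$ in independent variables with p.d.f. $f\in\mathcal N$. For $k\ge2$,*

$$\|Q-EQ\|_k^2\le C_{k,d}\operatorname{Var}Q\le C'_{k,d}\,E|\nabla Q|^2 .$$

*In particular, the $L_k$ norm of a centred quadratic form is at most a constant times the Frobenius norm of its matrix.*

*Proof.* The p.d.f. is bounded and has bounded moments. So on univariate polynomials of degree at most $d$, the $L_k(f)$ norm is equivalent to the norm of the coefficient vector, uniformly in $f$. Thus $\operatorname{Var}u(\varepsilon_1)\le CE|u'(\varepsilon_1)|^2$ for such polynomials, and the Efron–Stein inequality gives the second bound.

For the same reason the orthonormal polynomials $\pi_1,\dots,\pi_d$ of $f$ have bounded $L_k$ norms. Write

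$$Q-EQ=\sum_n\sum_{j=1}^d\pi_j(\varepsilon_n)Q_{nj}(\varepsilon_1,\dots,\varepsilon_{n-1}),\qquad\deg Q_{nj}<d.$$

Burkholder's inequality and induction on $d$ give

$$\|Q-EQ\|_k^2\le C\sum\|Q_{nj}\|_k^2\le C\sum\|Q_{nj}\|_2^2=C\operatorname{Var}Q.\qquad\square$$

Put $\rho=N^{-r/(2r+1)}$, so that $\rho\le h^r$.

**Lemma 2.** *There is a random function $b(z)=\sum_{j\ge1}b_jz^j$, measurable with respect to $(\varepsilon_n)_{n>N/2}$, such that with high probability, for all $n\le N$,*

$$|b|_\infty\le1,\quad|b_n|\le\rho,\quad\Big|\sum_{j<n}b_j^2\Big|\le\rho,\quad\sum_{j<n}|b_j|^2\le C\frac{\min(n,p)}N+\rho,\tag{6}$$

*and*

$$\max_{n\in\mathcal I}|z_n-\varepsilon_n-g_n|\le N^{-5},\qquad\text{where }g_n=\sum_{j<n}b_j\varepsilon_{n-j}.\tag{7}$$

*The constant in (6) does not depend on $C_1$.*

The third bound in (6) is the purpose of the complex weights: the sum of the $b_j^2$ is small even when the sum of the $|b_j|^2$ is not.

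*Proof. Step 1: independent blocks.* Bernstein's inequality gives $|a'(z)|\le epL$ for $|z|\le1+1/p$. Hence $|a(z)|\ge1/(2L)$ for $|z|\le1+c/p$, and the Taylor coefficients of $1/a$ satisfy $|\theta_j|\le Ce^{-cj/p}$.

Under (R) we have $x_n=\sum_{0\le j<n}\theta_j\varepsilon_{n-j}$. Under (G) this holds up to a negligible term when $n\ge N/8$. For such $n$, under either start, $x_n$ differs negligibly from $x_n^*=\sum_{j=0}^q\theta_j\varepsilon_{n-j}$. The map $\varepsilon\mapsto x^*$ has bounded operator norm.

Let $S^*$ be $\hat S$ computed from $x^*$. The function $S=\sigma^2/|a|^2$ lies between two positive constants and differs negligibly from $ES^*$. Put

$$\Delta=(S^*-ES^*)/S.$$

Then $|\hat S/S-1-\Delta|_\infty$ is negligible. Since $2q\le B$, we have $\Delta=\sum_lw_l\Delta_l$, where the $\Delta_l$ are independent, identically distributed, centred, and depend only on $(\varepsilon_n)_{n>N/2}$.

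Let $\partial_v$ denote differentiation with respect to the noise vector in the direction $v$. Let $\Lambda$ be any nonrandom linear functional of norm at most one on $L_2$ of the circle. Then

$$|\Delta|_\infty\prec\sqrt{p/N},\qquad E|\Lambda\Delta|^2\le C/N,\qquad\sup_{|v|=1}|\partial_v\Delta|_2\prec N^{-1/2}.\tag{8}$$

Indeed, a combination of the Fourier coefficients of $S^*$ with weight vector $u$ is a quadratic form in the noise, of Frobenius norm at most $C|u|/\sqrt N$. Lemma 1 gives the first two bounds.

For the third, the coefficients of $\partial_vS^*$ are $B^{-1}$ times a bounded number of cross-correlations between a segment of $\partial_vx^*$ and a segment of $x^*$. The first segment has bounded Euclidean norm. The Fourier transform of the second has supremum $\prec\sqrt N$. Parseval's identity gives the bound.

*Step 2: expansion.* We have $-\Pi\ln S=\Pi\ln a$. The first $p$ Taylor coefficients of an exponential depend only on the first $p$ coefficients of the exponent. Therefore, when $|\hat S/S-1|_\infty<1$,

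$$\hat a-a=\Phi(\hat S/S-1),\qquad\Phi(u)=\Pi\big\{a\,(e^{-\Pi\ln(1+u)}-1)\big\}.$$

The operator $\Pi$ has norm one on $L_2$ and norm $O(\ln N)$ on $L_\infty$. Thus $\Phi$ is analytic and bounded by a constant on the ball $|u|_\infty\le\ln^{-2}N$. Its homogeneous part $\Phi_k$ of degree $k$ is a fixed linear combination of the terms

$$\Pi\Big\{a\prod_i\Pi(u^{k_i})\Big\},\qquad\sum_ik_i=k.$$

Bounding the differentiated factor in $L_2$ and the others in $L_\infty$, we get from (8)

$$|\Phi_k(\Delta)|_\infty\prec(p/N)^{k/2},\qquad\sup_{|v|=1}|\partial_v\Phi_k(\Delta)|_2\prec N^{-1/2}(p/N)^{(k-1)/2}.\tag{9}$$

Define $b=a^{-1}\sum_{k=1}^D\Phi_k(\Delta)$. With high probability $|\Delta|_\infty\ln^2N\le N^{-\gamma/3}$, and Cauchy's estimates then give $|\hat a-a-ab|_\infty\le N^{-7}$.

Now $z_n-\varepsilon_n$ is the output of the filter $\hat a-a$ applied to $x$, and $\max_{\mathcal I}|\mathbf x_n|\le N$ with high probability. The filter $ab$ applied to $\sum_{j<n}\theta_j\varepsilon_{n-j}$ gives $g_n$. This proves (7). The bound $|b|_\infty\le1$ follows from (9).

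*Step 3: cancellation.* A joint cumulant of $k$ values of $\Delta$ equals $\sum_lw_l^k$ times the corresponding cumulant of $\Delta_1$. By (3) and centring, it vanishes for $1\le k\le2D$. Hence

$$E\,\Delta(\omega_1)\cdots\Delta(\omega_k)=0,\qquad1\le k\le2D.$$

Both $\Lambda\Phi_k(\Delta)$, for $k\le D$, and $b_j^2$ are sums of integrals of such products, with no complex conjugates. They therefore have mean zero.

*Step 4: fluctuations.* We have $E|\Lambda\Phi_k(\Delta)|^2\le C/N$ for $k\le D$. For $k=1$ this follows from the second bound in (8). For $k\ge2$ it follows from Step 3, Lemma 1 and (9).

Consequently $E|b_j|^2\le C/N$, and $b_j\prec N^{-1/2}$ by Lemma 1. The polynomial $ab$ has $p$ coefficients, so also $E|b|_2^2\le CE|ab|_2^2\le Cp/N$. Thus

$$E\sum_{j<n}|b_j|^2\le C\min(n,p)/N.$$

By (9), the polynomials $\sum_{j<n}b_j^2$ and $\sum_{j<n}|b_j|^2$ have gradients $\prec N^{-1/2}$. By Lemma 1 their deviations from their means are $\prec N^{-1/2}$. Since $\rho$ exceeds $N^{-1/2}$ by a power of $N$, (6) follows. $\square$

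*Proof of Theorem 1.* The loss is bounded, so events of probability $O(N^{-m})$ may be discarded. Fix a realization of $b$ satisfying (6). It is independent of $(\varepsilon_n)_{n\le N/2}$, and all expectations below are conditional on it.

For small complex $\zeta$,

$$\ln Ee^{\zeta\varepsilon_1}=\sigma^2\zeta^2/2+O(|\zeta|^3).\tag{10}$$

Put $\Theta=(Nh_G^{2r+1})^{1/2}$ in case (A) and $\Theta=1$ in case (B). In both cases $\Theta\le\sqrt N$ and $\Theta(n_0h)^{-1/2}\le Ch^r$.

Since $\rho/h\to0$, (10) applies to the summands of $2m(\pm\operatorname{Re}g_n\pm\operatorname{Im}g_n)/h$. For $n\in\mathcal I$ it gives

$$\|e^{|g_n|/h}\|_{2m}\le C\exp\Big(Ch^{-2}\sum_{j<n}|b_j|^2\Big)\le C\Theta.\tag{11}$$

In case (B) the exponent is bounded. In case (A) it is at most $C\ell/C_1^2+C$, and we use (2) with $C_1$ large.

By (11), $\max_{\mathcal I}e^{|g_n|/h}\le N^3$ outside an event of probability $O(N^{-m})$. On this event and (7), replacing $z_n$ by $\varepsilon_n+g_n$ changes (5) by $O(1/N)$, in view of (4). It remains to study the average over $\mathcal I$ of

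$$\xi_n=h^{-1-\alpha}K^{(\alpha)}\big((t-\varepsilon_n-g_n)/h\big).$$

*The martingale part.* Let $E_{n-1}$ denote conditioning on $\varepsilon_1,\dots,\varepsilon_{n-1}$. By (4),

$$E_{n-1}|\xi_n|^k\le Ch^{1-k(1+\alpha)}e^{k|g_n|/h},\qquad k=2,m.$$

Since $n_0h\ge1$, Rosenthal's martingale inequality and (11) give

$$\Big\|\frac1{n_0}\sum_{\mathcal I}(\xi_n-E_{n-1}\xi_n)\Big\|_m\le C\Theta h^{-\alpha}(n_0h)^{-1/2}\le Ch^{r-\alpha}.$$

*The mean.* We have $E_{n-1}\xi_n=F(t-g_n)$, where $F=h^{-1-\alpha}K^{(\alpha)}(\cdot/h)*f$ is entire. All moments of $K$ of positive order vanish, so $|F(t)-f^{(\alpha)}(t)|\le Ch^{r-\alpha}$. Moving derivatives onto $f$ and using (4),

$$|F'(z)|+|F''(z)|\le Ch^{-\alpha}e^{|\operatorname{Im}z|/h}.\tag{12}$$

The spectrum of $F$ lies in $[-1/h,1/h]$. Bernstein's inequality gives $|F^{(k)}(t)|\le Ch^{2-k-\alpha}$ for $k\ge2$, with $C$ independent of $k$.

For $n\in\mathcal I$ we have $\sum_{j<n}|b_j|^2\le Ch^2\ln N\le Ch$. So for $|\zeta|\le2/h$, by (6) and (10),

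$$|\ln Ee^{\zeta g_n}|\le Ch^{-2}\Big|\sum_{j<n}b_j^2\Big|+Ch^{-3}\rho\sum_{j<n}|b_j|^2\le C\rho h^{-2}=o(1).$$

Cauchy's estimates give $|Eg_n^k|/k!\le C\rho h^{k-2}2^{-k}$ for $k\ge2$, and $Eg_n=0$. By (11) the Taylor series of $F$ may be integrated termwise. We obtain

$$|EF(t-g_n)-F(t)|\le C\rho h^{-\alpha}\le Ch^{r-\alpha}.$$

*The remaining fluctuation.* The variable $U=n_0^{-1}\sum_{\mathcal I}F(t-g_n)$ depends on at most $3n_0$ of the $\varepsilon_k$. Let $U_k$ be its value when $\varepsilon_k$ is replaced by an independent copy $\varepsilon_k+\delta_k$. The moment form of the Efron–Stein inequality (Boucheron et al., 2005, Theorem 2) gives

$$\|U-EU\|_m\le C_m\Big\|\Big(\sum_k|U_k-U|^2\Big)^{1/2}\Big\|_m .$$

Put $b_j=0$ for $j\le0$. By (12),

$$U_k-U=-\frac{\delta_k}{n_0}\sum_{n\in\mathcal I}b_{n-k}F'(t-g_n)+R_k,$$

$$|R_k|\le\frac{C\delta_k^2e^{\rho|\delta_k|/h}}{n_0h^\alpha}\sum_{n\in\mathcal I}|b_{n-k}|^2e^{|g_n|/h}.$$

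Hence $\|R_k\|_m\le C\Theta/(n_0h^\alpha)$. Convolution with $(b_j)$ has operator norm at most $|b|_\infty\le1$. So the vector of linear terms has Euclidean norm at most

$$n_0^{-1}\max_k|\delta_k|\Big(\sum_{\mathcal I}|F'(t-g_n)|^2\Big)^{1/2}.$$

Using (11), (12) and $\|\max_k|\delta_k|\|_{2m}\le C\ln N\le Ch^{-1/2}$, we get

$$\|U-EU\|_m\le C\Theta h^{-\alpha}(n_0h)^{-1/2}\le Ch^{r-\alpha}.$$

The three bounds prove the theorem. $\square$

## 4. THE LOWER BOUND

Let $f_0=\phi$ be the standard normal p.d.f., and let $\phi_\Sigma$ be the centred normal p.d.f. with covariance $\Sigma$.

**Theorem 2.** *Let $r>5/2$, $0\le\alpha<r$ and $p\le N^{1-\gamma}$. Fix $t$, and let $L$ be large enough. For either start there is $f_1\in\mathcal N$ such that:*

*(i) $|f_1^{(k)}(t)-f_0^{(k)}(t)|$ is at most $Ch_*^{r-k}$ for $k\le\alpha$, and at least $ch_*^{r-\alpha}$ for $k=\alpha$;*

*(ii) every test between $f_0$ and $f_1$ errs with probability at least $1/5$ for one of these densities and some $\lambda\in\mathcal A_p$.*

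*Consequently, the rate in Theorem 1 cannot be improved by any estimator.*

Give $\lambda$ the prior $N(0,I/N)$, and let $P_j$ be the resulting law when $f=f_j$. Let $X$ be the matrix with rows $\mathbf x_n'$. Put $d_n=\min(n-1,p)$ under (R) and $d_n=p$ under (G).

**Lemma 3.** *With $P_0$-probability tending to one, $\lambda\in\mathcal A_p$, $\|X\|^2\le5N$, and*

$$|\mathbf x_n'\mathbf x_k-d_n\mathbf 1_{n=k}|\le CN^{-\gamma/3}d_n+N^{1/8}d_n^{1/2},\qquad n\le k\le N.\tag{13}$$

*In particular, $|\mathbf x_n|^2\ge d_n/2-N^{1/4}$ for all $n$.*

*Proof.* Under the prior, $|a-1|_\infty\prec\sqrt{p/N}$. So we may fix $\lambda$ with $|a-1|_\infty\le N^{-\gamma/3}$, and then $\lambda\in\mathcal A_p$. The vector of all random observations equals $A^{-1}\xi$, with $\xi$ standard normal and $\|A-I\|\le N^{-\gamma/3}$. Its covariance is $I+O(N^{-\gamma/3})$ in operator norm, and Lemma 1 gives (13).

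Put $\mathcal P(\omega)=|\sum_nx_ne^{in\omega}|^2$, and let $\mathcal F_p\ge0$ be the Fejér kernel with coefficients $(1-|k|/p)_+$. The kernel $2\mathcal F_{2p}-\mathcal F_p$ reproduces trigonometric polynomials of degree at most $p$. Hence, for $|v|=1$,

$$|Xv|^2\le\int\Big|\sum_jv_je^{ij\omega}\Big|^2\mathcal P(\omega)\frac{d\omega}{2\pi}\le2\,|\mathcal F_{2p}*\mathcal P|_\infty .$$

Each value of $\mathcal F_{2p}*\mathcal P$ has mean at most $2N$. By Lemma 1 its deviation from the mean is $\prec\sqrt{Np}$. $\square$

*Proof of Theorem 2.* Take a real function $\Psi(u)=\int\hat\Psi(\omega)e^{i\omega u}d\omega$, where $\hat\Psi$ is smooth and supported in $1\le|\omega|\le2$. Choose it with $|\Psi|\le1/2$ and $\Psi^{(\alpha)}(0)\ne0$. In this proof $h=c_1h_*$, and $c_0,c_1\in(0,1)$ are small constants. Put

$$\psi_0(u)=c_0h^r\Psi\Big(\frac{u-t}h\Big),\qquad\psi(u)=\psi_0(u)-k_0-k_1\sin u,\qquad f_1=\phi\,(1+\psi),$$

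where $k_0,k_1$ are chosen so that $\int\psi\phi=\int u\psi\phi=0$.

For any normal variable $\xi$ of variance $v$,

$$|E\psi_0(\xi)|\le Ch^re^{-v/(2h^2)}.\tag{14}$$

This bound and its analogue for $\psi_0'$ show that $k_0$ and $k_1$ are negligible. Thus $f_0,f_1\in\mathcal N$ for large $L$, and Leibniz's formula gives (i).

Write $x$ for the data. Their likelihood ratio is

$$Z=E_0\Big[\prod_{n\le N}(1+\psi(\varepsilon_n))\,\Big|\,x\Big].$$

It suffices to show that the total variation distance $E_0(1-Z)_+$ is at most $1/2$. One of the two averaged error probabilities of any test is then at least $1/4$. The prior mass of $\mathcal A_p$ tends to one, so (ii) follows.

**Case I: $h_*\le N^{-1/(2r+3)}$.** This always holds under (R).

*Step 1: stopping.* Let $\tau$ be the first $n$ for which

$$\Big\|\sum_{k\le n}\mathbf x_k\mathbf x_k'\Big\|>5N\qquad\text{or}\qquad|\mathbf x_n|^2<d_n/2-N^{1/4},$$

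with $\tau=N+1$ if there is none. The event $\{n<\tau\}$ is determined by the observations before time $n$.

Modify the model under $P_0$ by replacing $\mathbf x_n$ with zero for $n\ge\tau$. The matrix $X=X(x)$ now satisfies $\|X\|^2\le5N$ for every $x$. Put

$$W=\prod_{n<\tau}\big(1+\psi(x_n-\lambda'\mathbf x_n)\big).$$

In the modified model, $EW=1$ and $EW^4\le\exp(CNh^{2r+1})$. The two models have the same joint density on $\{\tau>N\}$, and $E[W|x]=Z$ there. By Lemma 3,

$$E_0(1-Z)_+\le o(1)+\big(E(E[W|x])^2-1\big)^{1/2}.\tag{15}$$

*Step 2: simulation from one observation.* Given the initial values, consider the following function of $(\lambda,Y,x)\in\mathbb R^p\times\mathbb R^p\times\mathbb R^N$:

$$\phi_{I/N}(\lambda)\;\phi_{I/(10N)}(Y-\lambda)\;\phi_{I-XX'/(10N)}(x-XY).\tag{16}$$

For a fixed matrix $X$, the last factor is a product of successive conditional normal densities, with variances in $[1/2,1]$. The parameters of the $n$-th density involve only $Y$, $x_1,\dots,x_{n-1}$ and the first $n$ rows of $X$. For $X=X(x)$ these rows are determined before time $n$. The last factor therefore remains a p.d.f. in $x$, with the same conditional densities.

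Integrating (16) over $Y$ for fixed $x$ gives $\phi_{I/N}(\lambda)\phi_I(x-X\lambda)$. So (16) is a joint p.d.f. that extends the modified model. Under it, $\lambda$ and $x$ are independent given $Y$, and $\lambda$ is conditionally normal with covariance $I/(11N)$.

Draw $\lambda^*$ from this conditional law, independently of $(\lambda,x)$ given $Y$. Let $W^*$ be $W$ with $\lambda^*$ in place of $\lambda$. By Jensen's inequality,

$$E(E[W|x])^2\le E(E[W|x,Y])^2=EWW^*.\tag{17}$$

Put $\bar\lambda=(\lambda+\lambda^*)/2$ and $\delta=(\lambda-\lambda^*)/2$. Then $\delta\sim N(0,I/(22N))$ is independent of $(Y,\bar\lambda,x)$.

*Step 3: a martingale.* Given $Y,\lambda,\lambda^*$ and the past, $x_n-\bar\lambda'\mathbf x_n$ has a normal p.d.f. $\varphi_n$. Its variance lies in $[1/2,1]$, and it does not involve $\delta$. For $n<\tau$, let $1+\kappa_n$ be the conditional mean of the $n$-th factor of $WW^*$. By (14), $\kappa_n$ equals $G_n(\delta'\mathbf x_n)$ up to a uniformly negligible error, where

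$$G_n(g)=\int\psi_0(u-g)\psi_0(u+g)\varphi_n(u)\,du .$$

The variable $V=WW^*/\prod_{n<\tau}(1+\kappa_n)$ is the terminal value of a positive martingale. With $G=\sum_{n<\tau}G_n(\delta'\mathbf x_n)$, we thus have

$$WW^*\le Ve^{G+o(1)},\qquad EV=1.\tag{18}$$

*Step 4: the size of $G$.* Condition on $(Y,\bar\lambda,x)$, and let $E_\delta$ denote integration over $\delta$. The variance of $\delta'\mathbf x_n$ is $v_n=|\mathbf x_n|^2/(22N)\le1/4$. The Fourier representation of $\Psi$ gives

$$|E_\delta G_n(\delta'\mathbf x_n)|\le c_0^2h^{2r}\iint|\hat\Psi(\omega)\hat\Psi(\omega')|\exp\Big(-\frac{(\omega+\omega')^2}{4h^2}-\frac{v_n(\omega-\omega')^2}{2h^2}\Big)d\omega\,d\omega' .$$

On the support, $(\omega+\omega')^2+(\omega-\omega')^2\ge4$. The exponent is therefore at most $-(\omega+\omega')^2/(8h^2)-2v_n/h^2$, and the right side is at most $Cc_0^2h^{2r+1}e^{-2v_n/h^2}$.

Sum over $n<\tau$, using the definition of $\tau$ and $N^{1/4}=o(Nh^2)$:

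$$E_\delta G\le Cc_0^2h^{2r+1}\sum_{n\le N}e^{-d_n/(22Nh^2)}\le Cc_0^2\,Nh^{2r+1}\big(h^2+e^{-p/(22Nh^2)}\big)\le Cc_0^2 .$$

The last step uses $Nh^{2r+3}\le1$, and (2) with $c_1^2\le1/(22(r+1))$.

Next, $|G_n'|\le Cc_0^2h^{2r}$ by the Cauchy–Schwarz inequality, and $\|X\|^2\le5N$. As a function of the standard normal vector $\sqrt{22N}\,\delta$, the sum $G$ is thus Lipschitz with constant $Cc_0^2\sqrt N\,h^{2r}$. Gaussian concentration gives

$$P(G>E_\delta G+c_0^2)\le\exp\big(-c/(Nh^{4r})\big).$$

Use (18) outside this event. On it, use the Cauchy–Schwarz inequality and $E(WW^*)^2\le EW^4$. This yields

$$EWW^*\le e^{Cc_0^2+o(1)}+\exp\big(CNh^{2r+1}-c/(Nh^{4r})\big).$$

Here $Nh^{2r+1}\le N^{2/(2r+3)}$ and $1/(Nh^{4r})\ge N^{(2r-3)/(2r+3)}$. Since $r>5/2$, the last term tends to zero. For small $c_0$, (15) and (17) finish Case I.

**Case II: start (G) and $h_G>N^{-1/(2r+3)}$.** We work in the original model. By (2), $\ell\ge c\ln N$, and hence $p\ge Nh_G^2\ge N^{2/3}$.

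Put $\eta=h^r$. Let the random set $J$ contain each $n\le N$ with probability $\eta$, independently of the other indices and of $(\lambda,x)$. Then $Z$ is the average over $J$ of

$$Z_J=E_0\Big[\prod_{n\in J}(1+\psi(\varepsilon_n)/\eta)\,\Big|\,x,J\Big].$$

By convexity it is enough to show that $E_0(1-Z_J)_+\to0$.

We use the following result of Tropp (2008), as stated by Candès and Plan (2009, Theorem 3.2). Let a matrix $H$ have $N$ unit columns, whose pairwise inner products are at most $\mu$ in modulus. If $\eta\|H\|^2\le1/4$, the submatrix $H_J$ of the selected columns satisfies

$$E\|H_J'H_J-I\|\le C\big(\mu\ln N+(\eta\|H\|^2\ln N)^{1/2}\big).$$

Take the columns $\mathbf x_n/|\mathbf x_n|$. On the event of Lemma 3 we have $|\mathbf x_n|^2\ge p/2$, $\mu\le N^{-c}$ and $\eta\|H\|^2\le10h^{r-2}$. So, with $X_J$ denoting the selected rows of $X$, the event

$$\Omega=\{\|X\|^2\le5N,\ X_JX_J'\succeq(p/4)I\}$$

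has probability tending to one. It is determined by $(x,J)$.

Given $(x,J)$, the vector $\lambda$ is normal with covariance $(NI+X'X)^{-1}$. On $\Omega$, the vector $(\varepsilon_n)_{n\in J}$ is therefore conditionally normal with covariance at least $pI/(24N)$. Each coordinate has variance at least $p/(24N)$ even after conditioning on the earlier ones. By (14), the corresponding conditional mean of $\psi(\varepsilon_n)/\eta$ is at most $Ce^{-\ell/(48c_1^2)}$ in modulus, plus a negligible term. For small $c_1$ this is at most $N^{-2}$.

All the factors $1+\psi/\eta$ are positive. Telescoping the product gives, on $\Omega$,

$$|Z_J-1|\le N^{-2}\sum_{n\in J}E_0\Big[\prod_{k\in J,\ k<n}(1+\psi(\varepsilon_k)/\eta)\,\Big|\,x,J\Big].$$

Given $J$, each product has mean one. Hence $E_0(1-Z_J)_+\le P_0(\Omega^c)+1/N\to0$, which finishes Case II.

Finally, an estimator defines a test by choosing the nearer of the two target values. So (i) and (ii) imply the last assertion. $\square$

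## 5. ESTIMATION OF $T(t)$

Put $\varpi=\max(\alpha,\beta)$ and $\mathcal N_t=\{f\in\mathcal N:|f^{(\beta)}(t)|\ge1/L\}$. Theorems 1 and 2 give the following result.

**Theorem 3.** *Let $r>5/2$, $\alpha\ne\beta$, $\varpi<r$ and $m\ge2$. Suppose that*

$$\phi^{(\beta)}(t)\,\phi^{(\min(\alpha,\beta))}(t)\ne0,\tag{19}$$

*and let $L$ be large enough. Then for both starts, all large $N$ and all $p\le N^{1-\gamma}$,*

$$c\,h_*^{r-\varpi}\le\inf_{\tilde T}\ \sup_{\lambda\in\mathcal A_p,\ f\in\mathcal N_t}\|\tilde T-T(t)\|_m\le C\,h_*^{r-\varpi},$$

*where the infimum is over all estimators. In particular, the rate $N^{-(r-\varpi)/(2r+1)}$ is attainable if and only if $p=O(p_1)$.*

Condition (19) is needed only for the lower bound. It excludes finitely many $t$, and none when $\beta=0$.

*Proof.* Put $\hat T=\hat f^{(\alpha)}(t)/\hat f^{(\beta)}(t)$ if $|\hat f^{(\beta)}(t)|\ge1/(2L)$, and $\hat T=0$ otherwise. In both cases

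$$|\hat T-T(t)|\le C|\hat f^{(\alpha)}(t)-f^{(\alpha)}(t)|+C|\hat f^{(\beta)}(t)-f^{(\beta)}(t)|,$$

so Theorem 1 gives the upper bound.

For the lower bound, apply Theorem 2 with the order $\varpi$. Both densities belong to $\mathcal N_t$. With $e_k=f_1^{(k)}(t)-\phi^{(k)}(t)$, their ratios differ by

$$\frac{e_\alpha\phi^{(\beta)}(t)-e_\beta\phi^{(\alpha)}(t)}{\phi^{(\beta)}(t)f_1^{(\beta)}(t)}.$$

By (i) and (19), the term containing $e_\varpi$ has exact order $h_*^{r-\varpi}$, and the other term is of smaller order. Now (ii) gives the bound.

Lastly, $N^{1/(2r+1)}h_G=(y/\ln(1+y))^{1/2}$ is bounded exactly when $y=p/p_1$ is bounded. The same is true with $h_R$ in place of $h_G$. $\square$

**Remark 1.** The decay condition in Definition 4 of Koshkin and Vasil'iev (2002) requires the mean square error of the residuals to be $o(1/(Nh^{1+2\varpi}))$, uniformly in $\lambda$. For normal noise and $p\to\infty$, no predictor makes this error smaller than $cp/N$ on $\mathcal A_p$. Indeed, under $P_0$ and given the data, $\lambda'\mathbf x_n$ is normal with variance at least $|\mathbf x_n|^2/(6N)$ whenever $\|X\|^2\le5N$. Moreover, $|\mathbf x_n|^2/p\to1$ in probability, uniformly in $n>p$.

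At the bandwidth $N^{-1/(2r+1)}$, that condition therefore forces $p=o(N^{(2\varpi+1)/(2r+1)})$. For the score $f'/f$ with $r=4$ this means $p=o(N^{1/3})$. Theorem 3 retains the rate $N^{-1/3}$ up to $p\asymp N^{7/9}$. Under (R) the rate is never worse than $N^{-3/11}$ for $p\le N^{1-\gamma}$.

**Remark 2.** The lower bounds pass to all larger classes, including the whole stability region and noise classes with finitely many moments. The upper bound uses the stability margin, the exponential moment and knowledge of the class constants. Multivariate processes and orders comparable to $N$ are not treated.

## 6. CONCLUSION

On the classes $\mathcal A_p$ and $\mathcal N$, with $r>5/2$ and $p\le N^{1-\gamma}$, the minimax risks for noise p.d.f. derivatives and their nondegenerate ratios are determined up to constants. The unknown coefficients leave the rate unchanged exactly when $p=O(N^{(2r-1)/(2r+1)})$.

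For larger orders the initial values can change the polynomial rate, although the process forgets them after a vanishing fraction of the sample. In every regime the optimal rate is attained by a kernel estimator applied to complex residuals.
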